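# LEARNING TO CONTROL ON THE FLY WITH THE WRONG NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The separation oracle of *Learning to Control on the Fly* tests whether the state has contracted in the Euclidean norm. Its cuts remain valid when the state matrix switches arbitrarily, as long as one gain contracts that norm at every step. This paper asks how wrong the norm may be. Suppose that the input matrix is known and has rank $m$, and that the noise is bounded. Suppose also that an unknown gain of size at most $R$ contracts, at rate $\delta<1$, an unknown norm within a factor $\kappa>1$ of the Euclidean one. For fixed $\kappa$, $\delta$ and $R\ge2\kappa$, the smallest peak state that a deterministic controller can guarantee is exponential in $m$ if $\delta<2/(1+\kappa)$, and doubly exponential if $\delta>2/(1+\kappa)$, even under full actuation. If the norm is known to be ellipsoidal, the threshold moves to $2\kappa/(1+\kappa^2)$ for under-actuated systems and disappears for fully actuated ones. For ellipsoidal norms and exactly one unactuated direction, we also determine the base of the double exponential.

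## 1 INTRODUCTION

*It is better to be vaguely right than exactly wrong.* - Carveth Read

Anonymous (n.d.) stabilizes an unknown linear system without estimating it. Whenever the state fails to contract, the last two states supply a cut in the space of gains. The proof that a cut is valid involves the state matrix at a single time step. It therefore survives if that matrix changes at every step, in which case there is no fixed model to estimate.

What the proof does need is a gain that contracts the *Euclidean* norm. A stable closed loop contracts some norm, but an agent that does not know the plant is unlikely to know which. If the true norm is within a factor $\kappa$ of the Euclidean one and contracts at rate $\delta$, the original argument covers $\delta<1/\kappa$. We ask how much further any algorithm can go, and what happens beyond that point.

**Related Work:**

For time-invariant controllable systems, Chen & Hazan (2021) show that control from scratch has a singly exponential start-up cost, and that such a cost is necessary. Tsiamis et al. (2022) prove exponential sample-complexity lower bounds for under-actuated systems. Ho (2026) finds the exact minimax peak of a scalar time-invariant system. The model-chasing approach of Ho et al. (2021) extends to plants with limited time variation (Yu et al., 2023).

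Two lines of work are closer to ours. Chen et al. (2021) give an efficient controller with singly exponential gain for fully actuated systems whose model error is of order $1/\sqrt n$ times the state. They note that the search of Cusumano & Poolla (1988) tolerates constant error with a doubly exponential gain bound. Their input matrix is unknown and their error is bounded in energy, so their setting differs from ours. Wang et al. (2021) study arbitrary switching with a known input matrix and an unknown Lyapunov function, as we do. They work with sampled transitions, and their guarantees rest on covering the sphere.

None of these works locates a boundary between singly and doubly exponential cost. A sharp limit on feedback of a different kind, for scalar Lipschitz plants, is due to Xie & Guo (2000).

Our gain update is a perceptron step, in the tradition of recursive goal inequalities and passivity-based adaptation (Fomin et al., 1981). Our main lower bound borrows the logarithmic twist that Kalton & Peck (1979) used to build almost linear maps far from every linear map.

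**Major Contributions:**

All results concern deterministic controllers, a known input matrix with $m$ inputs and $n$ states, and fixed $\kappa$, $\delta$ and gain bound $R\ge2\kappa$.

1) We find the critical rate $\delta_c$ in each of the following cases. The minimax peak is $\exp(\Theta(m))$ for $\delta<\delta_c$ and $\exp(\exp(\Theta(m)))$ for $\delta_c<\delta<1$, uniformly in $n$.

| Unknown norm | $m<n$ | $m=n$ |
|---|---|---|
| arbitrary | $2/(1+\kappa)$ | $2/(1+\kappa)$ |
| ellipsoidal | $2\kappa/(1+\kappa^2)$ | $1$ |

2) Below $\delta_c$, a simple algorithm attains the singly exponential peak. It postpones the original test and sums the original cuts while it waits. It costs $O(mn)$ operations per step and one singular value decomposition per gain change.

3) For ellipsoidal norms, $n=m+1$ and $\delta>\delta_c$, the logarithm of the minimax peak equals
$$\left(\frac{\kappa\delta-1}{\sqrt{1-\delta^2}}\right)^m$$
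up to a factor polynomial in $m$.

The case $\delta=\delta_c$ is left open.

## 2 PRELIMINARIES

The environment is
$$x_{t+1}=A_tx_t+Bu_t+w_{t+1},\qquad |w_{t+1}|\le\epsilon, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and an unknown sequence $A_t$. We choose input coordinates in which $B^{\mathrm T}B=I_m$, and measure gains in those coordinates. A controller chooses $u_t$ as a deterministic function of $x_0,\dots,x_t$. It need not be linear or efficient.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_t=x_t/|x_t|$. The numbers $\kappa>1$, $\delta\in(0,1)$ and $R\ge2\kappa$ are fixed. Implied constants, and the meaning of "large $m$", depend only on them.

We use two facts about a uniformly random unit vector $\theta\in\mathbb R^m$, $m\ge2$. For a fixed unit vector $v$ and $\nu,\zeta\in(0,1)$,
$$\Pr\big[|\langle\theta,v\rangle|>\nu\big]\le2e^{-m\nu^2/2}, \tag{2}$$
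$$\frac{\zeta^{(m-1)/2}}{2m}\le\Pr\big[1-\langle\theta,v\rangle^2\le\zeta\big]\le\zeta^{(m-1)/2}. \tag{3}$$
The first is the standard cap bound (Ball, 1997). The probability in the second equals
$$\frac{\zeta^{(m-1)/2}}{\mathrm{Beta}(\frac{m-1}2,\frac12)}\int_0^1s^{(m-3)/2}(1-\zeta s)^{-1/2}\,ds .$$
The integral lies between $2/(m-1)$ and the beta value, which is at most $\pi$.

## 3 THE PROPOSED ALGORITHM: CONTROL ON THE FLY WITH THE WRONG NORM

**Assumption 1:** The controller sees the state exactly and knows $B,\epsilon,\kappa,\delta,R$.

**Assumption 2:** There are an unknown gain $K_*$ with $\|K_*\|\le R$ and an unknown norm $\|\cdot\|_*$ such that, for all $x$ and $t$,
$$|x|\le\|x\|_*\le\kappa|x|,\qquad \|(A_t+BK_*)x\|_*\le\delta\|x\|_* .$$

Such a norm exists exactly when every product of $k$ closed-loop matrices, in any order and with repetitions, has spectral norm at most $\kappa\delta^k$ (Rota & Strang, 1960). Thus $\kappa$ is the overshoot of the unknown good controller and $\delta$ is its decay rate.

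The norm is *ellipsoidal* if $\|x\|_*^2=x^{\mathrm T}Px$ with $I\preceq P\preceq\kappa^2I$. We call such a $P$ *admissible*.

Let $\mathrm{Peak}$ be the infimum over controllers of the worst value of $\sup_t|x_t|$ under these assumptions, with $|x_0|\le1$ and $\epsilon=1$. Let $\mathrm{Peak}_E\le\mathrm{Peak}$ be the same quantity when the norm is promised to be ellipsoidal.

### 3.1 Preliminaries on Fitting a Norm

**A Fit:** For $1\le\mu\le\kappa$, a matrix $G\in\mathbb R^{m\times n}$ is a *$\mu$-fit* if $\|G\|\le\kappa^2$ and there is a symmetric $N$ with $2I\preceq N\preceq2\kappa^4I$ such that
$$\|x\|_*^2\le\mu^2\|x-Bg\|_*^2+\langle Ng,Gx\rangle\qquad\text{for all }x\in\mathbb R^n,\ g\in\mathbb R^m. \tag{4}$$
The algorithm will not need to know $N$. Increasing $\mu$ preserves (4).

**Lemma 3.1.**

*(i) For every norm in Assumption 2, $B^{\mathrm T}$ is a $\frac{1+\kappa}2$-fit.*

*(ii) Suppose the norm is ellipsoidal and $GB=I$. If the induced norm $\mu=\|BG\|_*$ is at most $\kappa$, then $G$ is a $\mu$-fit.*

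*(iii) For an ellipsoidal norm, $B^{\mathrm T}$ is a $\frac{1+\kappa^2}{2\kappa}$-fit, and it is a $1$-fit if $m=n$.*

*Proof.* (i) Put $\xi=x-Bg$. Then $2x=\xi+(x+Bg)$ and $|x+Bg|^2=|\xi|^2+4\langle g,B^{\mathrm T}x\rangle$. The triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}4\|x\|_*^2&\le\big(\|\xi\|_*+\kappa|x+Bg|\big)^2\le(1+\kappa)\big(\|\xi\|_*^2+\kappa|x+Bg|^2\big)\\&\le(1+\kappa)^2\|\xi\|_*^2+4\kappa(1+\kappa)\langle g,B^{\mathrm T}x\rangle .\end{aligned}$$
Take $N=\kappa(1+\kappa)I$.

(ii) Since $BG$ is a nonzero projection, $\mu\ge1$. Let $X=B^{\mathrm T}PB\succeq I$ and $Y=GP^{-1}G^{\mathrm T}$. Then $\mu^2=\lambda_{\max}(XY)\ge\|Y\|$. Also $GG^{\mathrm T}\succeq GBB^{\mathrm T}G^{\mathrm T}=I$. Hence
$$\kappa^{-2}I\preceq\kappa^{-2}GG^{\mathrm T}\preceq Y\preceq\mu^2I,$$
so $G$ and $N=2\mu^2Y^{-1}$ satisfy the required bounds.

Split each vector $P$-orthogonally as $v=v'+v''$, where $v''=P^{-1}G^{\mathrm T}Y^{-1}Gv$ and $v'\in\ker G$. For $b=Bg$ we have $b=BGb''$, so $\|b'\|_*^2\le(\mu^2-1)\|b''\|_*^2$. Therefore
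$$\|x'\|_*^2\le\Big(\|x'-b'\|_*+\sqrt{\mu^2-1}\,\|b''\|_*\Big)^2\le\mu^2\big(\|x'-b'\|_*^2+\|b''\|_*^2\big).$$
Adding $\|x''\|_*^2\le\mu^2\|x''\|_*^2$ yields
$$\|x\|_*^2\le\mu^2\|x-b\|_*^2+2\mu^2\langle b'',Px''\rangle .$$
The last term equals $\langle Ng,Gx\rangle$.

(iii) This is the argument for Kantorovich's inequality. Take $G=B^{\mathrm T}$. From $P+\kappa^2P^{-1}\preceq(1+\kappa^2)I$ we get $X+\kappa^2Y\preceq(1+\kappa^2)I$. Hence
$$\kappa^2X^{1/2}YX^{1/2}\preceq(1+\kappa^2)X-X^2\preceq\tfrac14(1+\kappa^2)^2I,$$
and (ii) applies. If $m=n$, then $BB^{\mathrm T}=I$. □

### 3.2 Control on the Fly with the Wrong Norm

The algorithm receives a number $\mu\in[1,\kappa]$ with $\mu\delta<1$ and a list $G_1,\dots,G_\ell$. Below the threshold, the list is just $B^{\mathrm T}$. Set
$$\gamma=\frac{1-\mu\delta}2,\qquad\omega=1-\gamma,\qquad h=\frac{\gamma}{2\kappa^6},\qquad M=\Big\lfloor\frac{4\kappa^{12}R^2m}{\gamma^2}\Big\rfloor+1 .$$

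**The Separation Oracle:** Let $s$ be the time of the last activation, initially $0$. The oracle is activated at time $t>s$ if
$$|x_t|^2>2\kappa^2\omega^{t-s}|x_s|^2+\kappa^4\epsilon^2/\gamma^2. \tag{5}$$
With $G$ the current member of the list, it returns
$$C=\sum_{j=s}^{t-1}\omega^{t-1-j}\,Gx_{j+1}x_j^{\mathrm T}.$$
For $G=B^{\mathrm T}$, each summand is a multiple of the cut used by Anonymous (n.d.).

**Alg: Control on the Fly with the Wrong Norm**

Start with $K=0$, $C=0$, $s=0$, $i=1$. For $t=0,1,\dots$:

1. Observe $x_t$. If $t\ge1$, set $C\leftarrow\omega C+G_ix_tx_{t-1}^{\mathrm T}$.
2. If (5) holds:
   - Set $K\leftarrow K-hC/\|C\|_F$, with $0/0=0$.
   - Replace by zero every singular value of $K$ larger than $2\kappa^2R$.
   - Set $C\leftarrow0$ and $s\leftarrow t$.
   - If this is the $M$-th activation with $G_i$, set $i\leftarrow i+1$ and $K\leftarrow0$.
3. Play $u_t=Kx_t$.

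### 3.3 The Analysis of the Algorithm

**Theorem 3.2.** *Under Assumptions 1 and 2, suppose the current $G$ is a $\mu$-fit with matrix $N$. At an activation, the gain $K$ used since time $s$ satisfies*
$$\langle N(K-K_*),C\rangle\ge\gamma\kappa^{-2}\|C\|_F>0 .$$

*Proof.* Let $\rho=\mu\delta=\omega-\gamma$ and $g_j=(K-K_*)x_j$. Since $x_{j+1}-Bg_j=(A_j+BK_*)x_j+w_{j+1}$, convexity of the square gives
$$\mu^2\|x_{j+1}-Bg_j\|_*^2\le\big(\rho\|x_j\|_*+\kappa^2\epsilon\big)^2\le\rho\|x_j\|_*^2+\frac{\kappa^4\epsilon^2}{2\gamma}.$$
By (4),
$$\langle N(K-K_*),Gx_{j+1}x_j^{\mathrm T}\rangle\ge\|x_{j+1}\|_*^2-\omega\|x_j\|_*^2+\gamma\|x_j\|_*^2-\frac{\kappa^4\epsilon^2}{2\gamma}.$$
Multiply by $\omega^{t-1-j}$ and sum over $s\le j<t$. The first two terms telescope. With $S=\sum_j\omega^{t-1-j}|x_j|^2$, we obtain from (5)
$$\langle N(K-K_*),C\rangle\ge|x_t|^2-\kappa^2\omega^{t-s}|x_s|^2+\gamma S-\frac{\kappa^4\epsilon^2}{2\gamma^2}\ge\tfrac12|x_t|^2+\gamma S>0 .$$
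In particular $C\neq0$. Finally, $2|x_{j+1}||x_j|\le|x_{j+1}|^2+|x_j|^2$ gives $\|C\|_F\le\kappa^2(\frac12|x_t|^2+S)$. □

In Lemma 3.1(i) the matrix $N$ is scalar, so $C$ is also a valid cut for the ellipsoid method. We use the perceptron step because its number of updates is linear in $m$.

**Theorem 3.3.** *Under Assumptions 1 and 2, suppose some $G_i$ is a $\mu$-fit. Then the oracle is activated fewer than $\ell M$ times, and*
$$\sup_t|x_t|\le(9\kappa^3R)^{\ell M}\max\{|x_0|,\kappa\epsilon/\gamma\},\qquad\limsup_{t\to\infty}|x_t|\le\kappa^2\epsilon/\gamma .$$

*Proof.* Suppose the algorithm reaches a $\mu$-fit, and let $\Phi=\|N^{1/2}(K-K_*)\|_F^2$. At first $K=0$, so $\Phi\le2\kappa^4mR^2$. By Theorem 3.2, each perceptron step lowers $\Phi$ by at least
$$2h\gamma\kappa^{-2}-2\kappa^4h^2=\gamma^2/(2\kappa^8).$$

Removing singular values does not raise $\Phi$. To see this, write $\Phi=\sum_v|N^{1/2}(K-K_*)v|^2$ over an orthonormal basis of right singular vectors of $K$. For a removed $v$,
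$$|N^{1/2}Kv|\ge2\sqrt2\,\kappa^2R\ge2|N^{1/2}K_*v| .$$
Its term was therefore at least $|N^{1/2}K_*v|^2$, which is its new value. Hence a $\mu$-fit sees fewer than $M$ activations and is never abandoned.

Let $L=\max\{|x_s|,\kappa\epsilon/\gamma\}$. Before the next activation, (5) fails, so $|x_t|\le2\kappa L$. Moreover,
$$\|A_t+BK\|\le\kappa+R+2\kappa^2R\le4\kappa^2R .$$
At the next activation the state is thus at most $8\kappa^3RL+\epsilon\le9\kappa^3RL$. This proves the first bound. The second holds because (5) fails forever after the last activation. □

### 3.4 All Pain, No Gain

**Choosing the Plant Last:** Fix a controller and a unit vector $x_0$. Suppose an adversary answers each input $u_t$ with a vector $y_t$, producing nonzero states $x_{t+1}=y_t+Bu_t$ for $t<T$. Suppose it then finds a gain and a norm, within the bounds $R$ and $\kappa$, such that
$$\|y_t+BK_*x_t\|_*\le\delta\|x_t\|_*\qquad(t<T). \tag{6}$$
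Choose $\varphi_t$ with $\langle\varphi_t,x_t\rangle=1$ and $|\langle\varphi_t,x\rangle|\le\|x\|_*/\|x_t\|_*$ for all $x$. Set
$$A_t=-BK_*+(y_t+BK_*x_t)\varphi_t^{\mathrm T}\quad(t<T),\qquad A_t=-BK_*\quad(t\ge T).$$
This sequence satisfies Assumption 2 and produces the same trajectory without noise. Since the controller is deterministic, the sequence can be fixed in advance. For a lower bound it therefore suffices to verify (6).

**Arbitrary Norms:** A fully actuated controller can cancel whatever it can predict. The adversary below moves the state through exponentially many new directions, using a map that is nonlinear but has an approximate adjoint. That adjoint is all we need to construct the norm.

**Theorem 3.4.** *If $\delta>2/(1+\kappa)$, there is $c>0$ such that $\ln\mathrm{Peak}\ge e^{cm}$ for all large $m$ and all $n\ge m$.*

*Proof.* All states will lie in the range of $B$, which we identify with $\mathbb R^m$. Fix $\eta\in(0,1/10)$, to be chosen at the end, and put
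$$\lambda=1+\eta,\qquad\tau=\eta e^{-1/\eta},\qquad\nu=\eta\tau^2/2,\qquad T=\big\lfloor e^{m\nu^2/4}/5\big\rfloor .$$
Let $\chi(a)$ be $0$ for $|a|\le\tau$, be $1$ for $|a|\ge\eta$, and be $\eta\ln(|a|/\tau)$ in between. Put $\psi(a)=a\chi(a)$. Since $\chi$ is $\eta$-Lipschitz in $\ln|a|$ and $\ln r\le r$,
$$|aa'|\,|\chi(a)-\chi(a')|\le\eta\max\{a^2,a'^2\}. \tag{7}$$

*Step 1: the trajectory.* Let $q_0=x_0$. At time $t<T$, choose a unit vector $q_{t+1}$ whose inner products with $q_0,\dots,q_t,e_0,\dots,e_t$ are at most $\nu$ in absolute value. It exists by (2) and a union bound. Answer with $y_t=\lambda|x_t|b_t$, where
$$b_t=\sum_{j=0}^t\psi(\langle e_t,q_j\rangle)\,q_{j+1}+\eta\,q_{t+1}.$$
Then
$$x_{t+1}=\lambda|x_t|\big(\psi(\langle e_t,q_t\rangle)+\eta\big)q_{t+1}+d_t,$$
where $d_t$ includes $u_t$ and does not depend on $q_{t+1}$. Choose the sign of $q_{t+1}$ so that $\langle d_t,q_{t+1}\rangle\ge0$. Because $\psi(a)+\eta\ge a$ for $a\ge0$, induction gives
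$$\langle x_{t+1},q_{t+1}\rangle\ge\lambda\langle x_t,q_t\rangle\ge\lambda^{t+1}.$$
Thus all states are nonzero and $|x_T|\ge\lambda^T$.

*Step 2: an approximate adjoint.* For unit vectors $x$, define
$$F(x)=\sum_{j<T}\psi(\langle x,q_j\rangle)\,q_{j+1},\qquad F^\dagger(x)=\sum_{j<T}\psi(\langle x,q_{j+1}\rangle)\,q_j .$$
For $j>t$ we have $|\langle e_t,q_j\rangle|\le\nu\le\tau$. Hence $b_t=F(e_t)+\eta q_{t+1}$.

The Gram matrix of any $k$ of the $q_j$ has norm at most $1+k\nu$. Let $J=\{j:|\langle x,q_j\rangle|>\tau\}$ and $k=|J|$. Then
$$k\tau^2\le\sum_{j\in J}\langle x,q_j\rangle^2\le1+k\nu,$$
so $k\le2/\tau^2$ and $k\nu\le\eta$. It follows that
$$\sum_{j\in J}\langle x,q_j\rangle^2\le1+\eta,\qquad|F(x)|\le1+\eta,\qquad|F^\dagger(x)|\le1+\eta. \tag{8}$$

For unit vectors $x,x'$, put $a_j=\langle x,q_j\rangle$ and $a_j'=\langle x',q_{j+1}\rangle$. Then
$$\langle x',F(x)\rangle-\langle F^\dagger(x'),x\rangle=\sum_{j<T}a_ja_j'\big(\chi(a_j)-\chi(a_j')\big).$$
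A term vanishes unless $\max\{|a_j|,|a_j'|\}>\tau$. By (7) and (8), the sum is at most $2\eta(1+\eta)\le3\eta$ in absolute value. With $c_t=F^\dagger(e_t)$, we conclude that for all $s,t<T$,
$$|b_t|\le1+2\eta,\qquad|c_t|\le1+\eta,\qquad|\langle e_s,b_t\rangle-\langle c_s,e_t\rangle|\le4\eta. \tag{9}$$

*Step 3: the gain and the norm.* There is an orthogonal matrix $Q$ with $|\langle Qv,v'\rangle|\le\eta$ for all $v,v'$ among the $3T$ vectors $e_t,b_t,c_t$. Indeed, these have length at most $2$ and $4\nu\le\eta$. By (2), a uniformly random $Q$ fails with probability at most $18T^2e^{-m\nu^2/2}<1$.

Choose $\alpha\in(0,\pi/4)$ with $\cos^2\alpha-\sin^2\alpha=1/\kappa$, and set
$$K_*=\lambda\tan\alpha\;Q,\qquad p_t=\cos\alpha\;b_t+\sin\alpha\;Qe_t,\qquad f_t=\cos\alpha\;e_t-\sin\alpha\;Qc_t .$$
If $n>m$, extend $K_*$ by zero on the orthogonal complement of the range of $B$. Then $\|K_*\|\le2\le R$ and
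$$y_t+BK_*x_t=\lambda|x_t|\,p_t/\cos\alpha .$$
By (9) and the choice of $Q$, both $|p_t|$ and $|f_t|$ are at most $1+3\eta$, and $\langle f_t,e_t\rangle\ge\cos\alpha-\eta$. Moreover,
$$|\langle f_s,p_t\rangle|\le\big|\cos^2\alpha\,\langle e_s,b_t\rangle-\sin^2\alpha\,\langle c_s,e_t\rangle\big|+\eta\le\frac{1+2\eta}\kappa+3\eta .$$
Define a norm on $\mathbb R^n$ by
$$\|x\|_*=\max\Big\{|x|,\ \frac\kappa{1+3\eta}\max_{s<T}|\langle f_s,x\rangle|\Big\}.$$
It lies between $|x|$ and $\kappa|x|$. The estimates above give $\|p_t\|_*\le1+5\kappa\eta$ and $\|e_t\|_*\ge\kappa(\cos\alpha-\eta)/(1+3\eta)$. Therefore
$$\frac{\|y_t+BK_*x_t\|_*}{\|x_t\|_*}\le\frac{(1+\eta)(1+3\eta)(1+5\kappa\eta)}{\kappa\cos\alpha\,(\cos\alpha-\eta)} .$$
As $\eta\to0$, the right side tends to $1/(\kappa\cos^2\alpha)=2/(1+\kappa)<\delta$. So (6) holds for some $\eta$ depending only on $\kappa$ and $\delta$, and $\ln\mathrm{Peak}\ge T\ln(1+\eta)$. □

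The constant $c$ produced by this proof is very small. For ellipsoidal norms we obtain an explicit base, which is exact when $n=m+1$.

**Ellipsoidal Norms:** Let $m<n$, and fix a unit vector $z$ with $B^{\mathrm T}z=0$. Define
$$\Lambda(d)=\frac{\kappa d-1}{\sqrt{1-d^2}},\qquad\mu_P(v)^2=(z+Bv)^{\mathrm T}P(z+Bv)\cdot z^{\mathrm T}P^{-1}z .$$
For $0<d<1$, we have $\Lambda(d)>1$ exactly when $d>2\kappa/(1+\kappa^2)$.

**Lemma 3.5.** *Let $\Lambda(d)>1$. For unit vectors $\theta,v\in\mathbb R^m$, write $\zeta=1-\langle\theta,v\rangle^2$.*

*(i) For every $\theta$ there is an admissible $P$, with $P^{-1}z\in\mathrm{span}(z,B\theta)$, such that $\min_{r\in\mathbb R}\mu_P(rv)\ge1/d$ whenever $\zeta\ge\Lambda(d)^{-2}$.*

*(ii) If $n=m+1$, then for every admissible $P$ there is a $\theta$ such that $\min_{r\in\mathbb R}\mu_P(rv)\le1/d$ whenever $\zeta\le\Lambda(d)^{-2}$.*

*Proof.* Scaling $P$ does not change $\mu_P$, so in this proof we normalize admissibility to $I\preceq P^{-1}\preceq\kappa^2I$. For $a\ge0$ and $b>0$, let $p=aB\theta+bz$ and
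$$P_0=\Big(I+\frac{pp^{\mathrm T}}b\Big)^{-1}=I-\frac{pp^{\mathrm T}}{a^2+b^2+b},\qquad\sigma=z^{\mathrm T}P_0^{-1}z=1+b .$$
This matrix is admissible exactly when $a^2\le b(\kappa^2-\sigma)$. Minimizing a quadratic in $r$ gives
$$\min_r\mu_{P_0}(rv)^2=\sigma\min_r\Big[1+r^2-\frac{(ar\langle\theta,v\rangle+b)^2}{a^2+b^2+b}\Big]=1+\frac{a^2\zeta b}{a^2\zeta+b\sigma}. \tag{10}$$
This is nondecreasing in $a$. At $a^2=b(\kappa^2-\sigma)$, the value (10) minus $d^{-2}$ has the sign of
$$\zeta\,\frac{(\kappa^2-\sigma)(\sigma-d^{-2})}\sigma-(d^{-2}-1).$$
By the arithmetic–geometric mean inequality, the fraction is at most
$$(\kappa-1/d)^2=\Lambda(d)^2(d^{-2}-1),$$
with equality at $\sigma=\kappa/d\in(1,\kappa^2)$. That choice of $\sigma$ proves (i). The inequality proves (ii) for every admissible $P_0$.

For a general $P$, put $D=P^{-1}-I\succeq0$. Since $n=m+1$, we can write $p=Dz=aB\theta+bz$, where $b=z^{\mathrm T}Dz$. If $b=0$, then $\mu_P(0)\le1$. Otherwise Cauchy–Schwarz gives $D\succeq pp^{\mathrm T}/b$. Thus the corresponding $P_0$ is admissible, $P\preceq P_0$, and $z^{\mathrm T}P^{-1}z=\sigma$. Hence $\mu_P\le\mu_{P_0}$. □

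**Theorem 3.6.** *Let $\delta>2\kappa/(1+\kappa^2)$, $\Lambda=\Lambda(\delta)$ and $m$ be large. If $n>m$, then $\ln\mathrm{Peak}_E=\Omega(\Lambda^m/m)$. If $n=m+1$, then also $\ln\mathrm{Peak}_E\le m^{O(1)}\Lambda^m$.*

*Proof.* Let $\lambda=1+1/m$. Since $\ln\Lambda(\cdot)$ is smooth near $\delta$, we have $\Lambda(\delta\lambda^{\pm1})^m=\Theta(\Lambda^m)$.

*Lower bound.* Put $d=\delta/\lambda$ and $T=\lceil\Lambda(d)^{m-1}\rceil-1$. Start at $x_0=z$ and answer $y_t=\lambda^{t+1}z$. Whatever the controller does,
$$x_t=\lambda^t(z+r_tBv_t)$$
for some scalars $r_t$ and unit vectors $v_t$. By (3) and a union bound, some $\theta$ satisfies $1-\langle\theta,v_t\rangle^2\ge\Lambda(d)^{-2}$ for all $t<T$.

Take $P$ from Lemma 3.5(i), and write
$$\bar z=\frac{P^{-1}z}{z^{\mathrm T}P^{-1}z}=z+Bv_* .$$
Then $|v_*|\le\|\bar z\|_*=(z^{\mathrm T}P^{-1}z)^{-1/2}\le\kappa$. The gain $K_*=\lambda v_*z^{\mathrm T}$ has norm at most $2\kappa\le R$, and $y_t+BK_*x_t=\lambda^{t+1}\bar z$. Hence
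$$\frac{\|y_t+BK_*x_t\|_*}{\|x_t\|_*}=\frac\lambda{\mu_P(r_tv_t)}\le\lambda d=\delta .$$
So (6) holds and $\ln\mathrm{Peak}_E\ge T\ln\lambda$.

*Upper bound.* Put $d=\delta\lambda$ and $\phi=\arcsin(1/\Lambda(d))$. There is a set $V$ of $m^{O(1)}\Lambda^m$ unit vectors such that every $\theta$ is within angle $\phi$ of $\pm v$ for some $v\in V$. To see this, take a $(\phi/m)$-net of the sphere with $e^{O(m\ln m)}$ points. By (3) and concavity of the sine, a random line is within angle $(1-1/m)\phi$ of a given point with probability $\Omega(\Lambda^{-m}/m)$. So $O(m^2\Lambda^m\ln m)$ random lines cover the net with positive probability.

Run the algorithm on the list
$$G=B^{\mathrm T}-rvz^{\mathrm T},\qquad v\in V,\quad r\in m^{-2}\mathbb Z,\quad|r|\le\kappa^2 .$$
Each member has $GB=I$ and $I-BG=(z+rBv)z^{\mathrm T}$. In an inner product space, a projection other than $0$ and $I$ has the same norm as its complement (Szyld, 2006). Therefore $\|BG\|_*=\mu_P(rv)$.

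By Lemma 3.5(ii), some $v\in V$ and real $r$ have $\mu_P(rv)\le1/d<\kappa$. Since $\mu_P(rv)\ge|r|/\kappa$, this forces $|r|\le\kappa^2$. The function $\mu_P$ is $\kappa$-Lipschitz, so rounding $r$ toward zero gives a member of the list with
$$\|BG\|_*\le\mu:=1/d+\kappa/m^2 .$$
For large $m$ we have $1\le\mu\le\kappa$ and $1-\mu\delta\ge1/(2m)$. Lemma 3.1(ii) and Theorem 3.3 now apply, with $\ell=m^{O(1)}\Lambda^m$ and $M=O(m^3)$. □

**The Least and the Most Pain:** Two auxiliary bounds complete the picture. The first adapts the lower bound of Chen & Hazan (2021). The second uses the weighted pool of learners of Auer & Long (1999).

**Lemma 3.7.** *For every $\delta\in(0,1)$ and $n\ge m$,*
$$R^{m-1}\le\mathrm{Peak}_E\le\mathrm{Peak}\le\exp(e^{O(m)}).$$

*Proof. Lower bound.* Work in the range of $B$, starting from a unit vector $q_0=x_0$. At time $t\le m-2$, choose a unit vector $q_{t+1}$ orthogonal to $q_0,\dots,q_t$ such that $Bu_t\in\mathrm{span}(q_0,\dots,q_{t+1})$ and $\langle Bu_t,q_{t+1}\rangle\ge0$. Define $Aq_t=Rq_{t+1}$, and let $A$ vanish on the orthogonal complement of $q_0,\dots,q_{m-2}$. By induction, $x_t\in\mathrm{span}(q_0,\dots,q_t)$ and $\langle x_t,q_t\rangle\ge R^t$. The gain $K_*=-B^{\mathrm T}A$ gives $A+BK_*=0$.

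*Upper bound.* Let $\beta=(1-\delta)/(6\kappa)$ and $\bar\delta=(1+\delta)/2$, and choose an integer $H$ with $\kappa\bar\delta^H\le1/2$. Let $U$ be a $\beta$-net of the ball of radius $R$ in $\mathbb R^m$, of size $k\le(3R/\beta)^m$. Keep a weighted pool of gains of norm at most $R$, starting with the zero gain at weight $1$.

Divide time into blocks of $H$ steps. All members are active at the start of a block. If $x_t=0$, play $0$. Otherwise each active $K$ votes for a point of $U$ within $\beta$ of $Ke_t$. Play $|x_t|$ times the point with the greatest weight of votes, and keep only its voters active. At the end of the block, the active members carry at least a fraction $k^{-H}$ of the weight.

Call a block starting at $s$ *bad* if
$$|x_{s+H}|>|x_s|/2+\kappa\epsilon/(1-\bar\delta).$$
After a bad block, replace each active $K$ by the gains $K+(y-Ke_t)e_t^{\mathrm T}$, for $y\in U$ and $t$ in the block with $x_t\ne0$. Project each onto $\{\|K\|\le R\}$ in Frobenius norm, and give it a fraction $1/(2kH)$ of its parent's weight. This multiplies the total weight by at most $1-k^{-H}/2$.

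If $|u_t-K_*x_t|\le3\beta|x_t|$ throughout a block, then $\|x_{t+1}\|_*\le\bar\delta\|x_t\|_*+\kappa\epsilon$ throughout, and the block is not bad. A bad block therefore has a step with $|(K-K_*)e_t|>2\beta$ for every $K$ still active at its end. For that step, the child with $|y-K_*e_t|\le\beta$ lowers $\|K-K_*\|_F^2$ by at least $3\beta^2$.

Following these children from the zero gain gives a line of at most $D=mR^2/(3\beta^2)$ replacements. So the total weight never falls below $(2kH)^{-D}$, and there are at most $2k^HD\ln(2kH)=e^{O(m)}$ bad blocks.

The other blocks do not increase $\max\{|x_s|,2\kappa\epsilon/(1-\bar\delta)\}$. Within any block, the state is at most $(\kappa+2R+1)^H$ times this quantity. The bound follows. □

**Theorem 3.8.** *Fix $\kappa>1$, $\delta\in(0,1)$ and $R\ge2\kappa$. For deterministic controllers under Assumptions 1 and 2, the following hold for large $m$, uniformly in $n\ge m$.*

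*(i) If $\delta<2/(1+\kappa)$, then $\ln\mathrm{Peak}=\Theta(m)$. If $\delta>2/(1+\kappa)$, then $\ln\ln\mathrm{Peak}=\Theta(m)$.*

*(ii) If $n=m$ or $\delta<2\kappa/(1+\kappa^2)$, then $\ln\mathrm{Peak}_E=\Theta(m)$. If $n>m$ and $\delta>2\kappa/(1+\kappa^2)$, then $\ln\ln\mathrm{Peak}_E=\Theta(m)$.*

*(iii) If $n=m+1$ and $\delta>2\kappa/(1+\kappa^2)$, then*
$$\ln\ln\mathrm{Peak}_E=m\ln\frac{\kappa\delta-1}{\sqrt{1-\delta^2}}+O(\ln m).$$

*Proof.* In each of the four cases of the table in Section 1, Lemma 3.1 shows that $B^{\mathrm T}$ is a $(1/\delta_c)$-fit. For $\delta<\delta_c$, Theorem 3.3 with $\ell=1$ gives the upper bound and Lemma 3.7 gives the lower bound. For $\delta>\delta_c$, Theorems 3.4 and 3.6 give the lower bounds and Lemma 3.7 gives the upper bound. Part (iii) is Theorem 3.6. □

## REFERENCES

Anonymous. Learning to control on the fly. Manuscript under double-blind review, n.d.

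Peter Auer and Philip M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

Xinyi Chen and Elad Hazan. Black-box control for linear dynamical systems. In *Conference on Learning Theory*, 2021.

Xinyi Chen, Udaya Ghai, Elad Hazan, and Alexandre Megretski. Robust online control with model misspecification. *arXiv:2107.07732*, 2021.

S. J. Cusumano and K. Poolla. Adaptive control of uncertain systems: A new approach. In *American Control Conference*, 1988.

V. N. Fomin, A. L. Fradkov, and V. A. Yakubovich. *Adaptive Control of Dynamic Plants* (in Russian). Nauka, 1981.

Dimitar Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. *arXiv:2608.13651*, 2026.

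Dimitar Ho, Hoang Le, John Doyle, and Yisong Yue. Online robust control of nonlinear systems with large uncertainty. In *International Conference on Artificial Intelligence and Statistics*, 2021.

N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Transactions of the American Mathematical Society*, 255, 1979.

Gian-Carlo Rota and Gilbert Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 1960.

Daniel B. Szyld. The many proofs of an identity on the norm of oblique projections. *Numerical Algorithms*, 42, 2006.

Anastasios Tsiamis, Ingvar Ziemann, Manfred Morari, Nikolai Matni, and George J. Pappas. Learning to control linear systems can be hard. *arXiv:2205.14035*, 2022.

Zheming Wang, Guillaume O. Berger, and Raphaël M. Jungers. Data-driven control of switched linear systems with probabilistic stability guarantees. *arXiv:2103.10823*, 2021.

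Liang-Liang Xie and Lei Guo. How much uncertainty can be dealt with by feedback? *IEEE Transactions on Automatic Control*, 45, 2000.

Jing Yu, Varun Gupta, and Adam Wierman. Online adversarial stabilization of unknown linear time-varying systems. In *IEEE Conference on Decision and Control*, 2023.
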